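# On the Approximability of Robust Network Coding Subgraph Construction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chang, Ho, and Effros showed that choosing a network coding subgraph under polyhedral uncertainty about link success probabilities is coNP-hard. We study how well it can be approximated. Suppose that each probability varies within a factor $\rho>1$ and that the probabilities are coupled by $r$ linear constraints. Let $\tau=(1+\sqrt\rho)/2$ for $r=1$ and $\tau=\rho-(\rho-1)/r$ for $r\ge2$. We show that a linear program attains a $1/\tau$ fraction of the maximum throughput, or a $1/\tau$ fraction of the demand at no more than the minimum cost, even for multicast. For every fixed $r$ and rational $\rho$, no smaller constant is achievable in polynomial time unless P = NP, even with one sink. This lower bound uses either the sparsest cut gap from a 2026 preprint of OpenAI or the Small-Set Expansion Hypothesis. When $r$ is unrestricted, we show that the threshold is exactly $\rho$, using only P ≠ NP and refereed results.**

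## I. Introduction

Network coding allows a source to transmit at the rate of the smallest cut separating it from a sink [2]. This is useful when link quality is unknown at design time, since capacity can be reserved in advance without committing to routes.

This paper concerns the choice of the reservation, called the subgraph, when the vector of link success probabilities is only known to lie in a polyhedron. Chang *et al.* proved that minimizing cost and maximizing throughput are both coNP-hard [1, Theorems 1 and 2]. Their theorems concern exact optimization. They left new approximation algorithms and the multicast case as directions for further work.

More is known about neighboring problems. Chekuri *et al.* proved coNP-hardness of robust network design under demand uncertainty [3], and Al-Najjar *et al.* ruled out every constant factor for its multicommodity version [4]. In flow interdiction, an adversary with one budget deletes links. For that problem, Burch *et al.* used a Lagrangian relaxation to approximate either the residual flow or the budget [5]. Chestnut and Zenklusen gave a $2(n-1)$-approximation on undirected $n$-node graphs and a reduction from Densest $k$-Subgraph [6]. Rezaei and Wei approximated related robust enhancement problems by replacing the uncertainty set with a box [7]. In our setting, if each probability varies within a factor $\rho$, replacing the set by its box immediately gives the factor $\rho$.

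We are not aware of earlier matching approximation bounds for the problem of [1]. For a box intersected with $r\geq 1$ linear constraints, we show that the threshold is

$$
\tau=\tau_r(\rho)=\begin{cases}(1+\sqrt\rho)/2, & r=1,\\ \rho-(\rho-1)/r, & r\ge2.\end{cases}\tag{1}
$$

The upper bound is unconditional and allows equalities and inequalities with coefficients of either sign. It uses the Lagrangian relaxation familiar from [5]; our contribution is the exact gap of this relaxation. The lower bound needs P ≠ NP and a hardness result for balanced cuts. The latter is supplied by the preprints [8], [9], or alternatively by the Small-Set Expansion Hypothesis [10]. For unrestricted $r$ we need neither source, and the threshold $\rho$ holds already on uncapacitated disjoint paths.

Section II defines the problems. Section III proves the lower bounds, and Section IV gives the matching linear program. Section V evaluates it on an example, and Section VI lists open questions.

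## II. Network Model and Problem Formulation

The network is a directed graph $\mathcal G=(\mathcal N,\mathcal E)$ with a source $s$ and a set $T$ of sinks. Link $l$ has cost $c_l\ge0$ and capacity $cap(l)$, which may be infinite. A *subgraph* is a vector $\mathbf k$ with $0\le k_l\le cap(l)$. All finite data are rational.

The link success probabilities $\mathbf w$ lie in a nonempty set

$$
W=\{\mathbf w:\ \mathbf a\le\mathbf w\le\mathbf b,\ \ \mathbf H\mathbf w\ge\mathbf g\}\subseteq[0,1]^{\mathcal E},
$$

where any row of $\mathbf H\mathbf w\ge\mathbf g$ may instead be an equality. We call $W$ a *$(\rho,r)$-set* if $\mathbf 0\le\mathbf a\le\mathbf b\le\rho\,\mathbf a$ and $\mathbf H$ has $r$ rows. A link with $a_l=b_l=1$ is *reliable*.

In scenario $\mathbf w$, link $l$ can carry $k_lw_l$, and the flow is chosen after $\mathbf w$ is revealed. An $s$–$t$ *cut* is the set of links leaving a node set that contains $s$ but not $t$. By the max-flow min-cut theorem and [2], the rate guaranteed by $\mathbf k$ is

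$$
R(\mathbf k)=\min_{t\in T}\ \min_{\mathbf w\in W}\ \min_{s\text{–}t\text{ cuts }C}\ \sum_{l\in C}k_lw_l .
$$

The min-cost and max-throughput problems are

$$
\min\{\mathbf c^T\mathbf k:\ \mathbf k\text{ is a subgraph},\ R(\mathbf k)\ge D\},\tag{2}
$$

$$
\max\{R(\mathbf k):\ \mathbf k\text{ is a subgraph},\ \mathbf c^T\mathbf k\le bgt\}.\tag{3}
$$

For one sink, these are the link formulations (2) and (6) of [1]. We do not treat the path formulations of [1]. When the paths and their uncertainty set are given explicitly, those reduce to linear programs as in [1, Section IV], because it is optimal to fill every path.

We use the following guarantees for polynomial-time algorithms:

- A *$(\gamma,\alpha)$-approximation* for (2) returns, on every feasible instance, a subgraph of cost at most $\gamma\cdot\mathrm{OPT}$ and rate at least $D/\alpha$.
- An *$\alpha$-approximation* for (3) returns a subgraph within budget whose rate is at least $\mathrm{OPT}/\alpha$. It need not report that rate.

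The upper and lower bounds come from the same functions. For $\rho>1$ and $x\in[0,1]$, let

$$
f(x)=\frac1{\rho-(\rho-1)x},\qquad \psi(x)=xf(x),\qquad F(x)=1-rx+r\psi(x).
$$

The function $f$ is increasing and $f(1)=1$. Since $\psi'=\rho f^2$, both $\psi$ and $F$ are convex. The derivative of $F$ vanishes at $x^*=\sqrt\rho/(1+\sqrt\rho)>1/2$. Thus the minimum of $F$ on $[0,1/r]$ is $F(x^*)=2/(1+\sqrt\rho)$ if $r=1$, and $F(1/r)=f(1/r)$ if $r\ge2$. In both cases,

$$
\min_{0\le x\le1/r}F(x)=1/\tau.\tag{4}
$$

## III. Hardness of Approximate Subgraph Selection

All instances in this section have a single sink $t$.

### A. From Sparse Cuts to Networks

A *weighted graph* $J$ has a vertex set $V$, a probability measure $\mu$ on $V$, and undirected edges with nonnegative weights. Parallel edges are allowed. Write $\partial S$ for the weight of the edges between $S$ and $V\setminus S$, and put $\operatorname{var}(S)=\mu(S)(1-\mu(S))$. The *crossing weight* of a partition is the weight of the edges joining different parts.

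For fixed $r$, we need either one of the following two statements.

**(SC)** *For every fixed integer $h\ge1$, there is a polynomial-time map from 3-CNF formulas to weighted graphs with uniform $\mu$ such that the following holds. If the formula is satisfiable, some $S$ has $\partial S\le1$ and $1/40000\le\mu(S)\le1-1/40000$. Otherwise, $\partial S\ge h\operatorname{var}(S)$ for all $S$.*

This is [9, Lemma 3], which Bonnet extracts from OpenAI's hardness proof for uniform sparsest cut [8]. Both are recent preprints, and we do not reprove the statement.

**(SSE)** *For every fixed $\eta\in(0,1/2)$ there is $c>0$ such that, for every sufficiently small fixed $\xi>0$, there is a polynomial-time map from 3-CNF formulas to weighted graphs with the following properties. If the formula is satisfiable, there is a partition into parts of measure at most $\eta$ with crossing weight at most $2\xi$. Otherwise, $\partial S\ge c\sqrt\xi$ whenever $\eta\le\mu(S)\le1-\eta$.*

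This holds under the Small-Set Expansion Hypothesis, by [10, Theorem 3.5] and the standard estimate of Gaussian expansion used in [10, Remark 3.4].

The *product* of weighted graphs $J_1,\dots,J_M$ has vertex set $\prod_iV_i$ and the product measure. For each edge $xy$ of $J_i$ and each setting of the other coordinates, it has an edge changing coordinate $i$ from $x$ to $y$. The weight of this edge is the weight of $xy$ times the measure of that setting. We use two standard facts:

- A partition of $V_i$ induces a partition of the product with the same measures and the same crossing weight.
- If $\operatorname{var}(S)\le\theta_i+\theta\,\partial S$ for all $S$ in each $J_i$, then in the product
$$
\operatorname{var}(S)\le\sum_i\theta_i+\theta\,\partial S.\tag{5}
$$

To see (5), apply the Efron–Stein inequality [11] to the indicator of $S$. It bounds $\operatorname{var}(S)$ by the sum over $i$ of the expected variance in coordinate $i$ when the other coordinates are fixed. Apply the hypothesis to each of these variances. The expected boundaries add up to $\partial S$.

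The use of a graph power in the next lemma follows [9].

**Lemma 1.** *Assume (SC) or (SSE). For every fixed rational $\eta\in(0,1/2)$, there is a polynomial-time map from 3-CNF formulas to weighted graphs such that:*

1. *for a satisfiable formula, there is a partition into parts of measure at most $\eta$ with crossing weight at most $\eta$;*
2. *for an unsatisfiable formula, $\operatorname{var}(S)\le\eta(1+\partial S)$ for all $S$.*

*Proof:* Under (SC), choose integers $m$ and $h$ with $(1-1/40000)^m\le\eta$ and $h\ge m/\eta^2$. Take the product of $m$ copies of the graph and multiply all weights by $\eta/m$. In the satisfiable case, classify tuples by the side of the cut on which each coordinate lies. This gives the required partition. In the unsatisfiable case, (5) gives $\operatorname{var}(S)\le\frac{m}{\eta h}\partial S\le\eta\,\partial S$.

Under (SSE), multiply all weights by $\eta/(2\xi)$, where $\xi$ is a rational so small that $c\eta/(2\sqrt\xi)\ge1/\eta$. The first claim is immediate. In the unsatisfiable case, every set has $\operatorname{var}(S)\le\eta$ or $\partial S\ge1/\eta$, which gives the second. ■

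Fix $r$, a rational $\rho>1$, and a rational $p\in(0,1/r]$. Put

$$
\beta=\rho f(p)=\frac1{1-p(1-1/\rho)}\in[1,\rho].
$$

From a weighted graph $J$ we build a network $N(J)$ as follows:

- Each $v\in V$ gives a path $s=v_0,v_1,\dots,v_r,v_{r+1}=t$. Its $j$th link is denoted $(v,j)$ and belongs to *stage* $j$.
- For $j\le r$, link $(v,j)$ has capacity $\beta\mu(v)$ and success probability in $[1/\rho,1]$. Link $(v,r+1)$ is reliable and has capacity $\mu(v)$.
- For each edge $uv$ and each $1\le j\le r$, there are reliable *cross links* $u_j\to v_j$ and $v_j\to u_j$. Each has capacity equal to the weight of $uv$.

The $r$ coupling constraints are

$$
\sum_{v\in V}\mu(v)\,w_{v,j}\ge1/\beta,\qquad j=1,\dots,r.\tag{6}
$$

This defines a $(\rho,r)$-set.

**Lemma 2.** *Let $0<\varepsilon<1/8$.*

*(a) Suppose that $V$ is partitioned into parts of measure at most $\varepsilon$. If a subgraph $\mathbf k$ reserves a total of at most $X$ on cross links joining different parts, then $R(\mathbf k)\le F(p)+r\varepsilon+X$.*

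*(b) If $\operatorname{var}(S)\le\varepsilon(1+\partial S)$ for all $S$, then reserving every link to capacity gives rate at least $1-8\rho\varepsilon$.*

*Proof:* (a) Since $rp\le1$, we can greedily merge parts into disjoint sets $U_1,\dots,U_r$ with $p-\varepsilon\le\mu(U_j)\le p$. Let $U_{r+1}$ be the rest of $V$. Set $w_{v,j}=1/\rho$ for $j\le r$ and $v\in U_j$, and set all other probabilities to 1. This scenario satisfies (6).

For each $j\le r+1$ and $v\in U_j$, put $v_0,\dots,v_{j-1}$ on the source side and the rest of that path on the sink side. Each of the first $r$ stages contributes at most $p\beta/\rho=\psi(p)$ to this cut. The last stage contributes at most $1-rp+r\varepsilon$, and the cross links contribute at most $X$.

(b) Fix a scenario and a cut. We may assume that the cut has value less than 1. Let $S_j$ be the set of $v$ with $v_j$ on the source side, so that $S_0=V$ and $S_{r+1}=\emptyset$. The cross links contribute $\sum_j\partial S_j$, and hence $\operatorname{var}(S_j)\le2\varepsilon$ for every $j$. Each $\mu(S_j)$ is therefore at most $4\varepsilon$ or at least $1-4\varepsilon$.

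Take the first $j$ with $\mu(S_j)\le4\varepsilon$. The cut contains $(v,j)$ for all $v\in S_{j-1}\setminus S_j$, a set of measure at least $1-8\varepsilon$. All links of stage $j$ together can carry at least 1, by (6) if $j\le r$ and by definition if $j=r+1$. Those outside the cut can carry at most $8\varepsilon\rho$. The claim follows. ■

For the next two theorems, fix $1\le\alpha<\tau$ and choose a rational $\delta\in(0,1)$ with

$$
\alpha(1/\tau+\delta)<1-\delta.\tag{7}
$$

By (4), we can choose $p$ with $F(p)\le1/\tau+\delta/2$. Put $\varepsilon=\delta/(8r\rho)$. Then

$$
F(p)+4r\varepsilon\le1/\tau+\delta,\qquad 1-8\rho\varepsilon\ge1-\delta.\tag{8}
$$

### B. Min-Cost Criterion

**Theorem 1.** *Assume (SC) or (SSE). Fix $r\ge1$, a rational $\rho>1$, and $1\le\alpha<\tau_r(\rho)$. For feasible instances of (2) with a $(\rho,r)$-set, it is coNP-hard to distinguish the case in which some subgraph of cost zero has rate at least $D$ from the case in which every subgraph of cost zero has rate less than $D/\alpha$. Hence, unless P = NP, there is no $(\gamma,\alpha)$-approximation for any $\gamma$.*

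*Proof:* Apply Lemma 1 with $\eta=\varepsilon$ and build $N(J)$ with all costs zero. Add a reliable $s$–$t$ link with capacity 1 and cost 1, and set $D=1-\delta$. The added link makes the instance feasible.

If the formula is unsatisfiable, Lemma 2(b) and (8) give rate at least $D$ at cost zero. If it is satisfiable, Lemma 2(a) applies with $X=2r\varepsilon$ to every subgraph of cost zero. By (7) and (8), such a subgraph has rate at most $1/\tau+\delta<D/\alpha$. ■

### C. Max-Throughput Criterion

The preceding reduction shows that the optimum of (3) is hard to estimate. This does not yet exclude an algorithm that finds a good subgraph without knowing its rate. To exclude one, we use a standard pruning argument from the study of selective and membership-comparable sets [12], [13].

**Lemma 3.** *Let $M\ge2$ be fixed. Suppose that a polynomial-time algorithm, given 3-CNF formulas $\varphi_1,\dots,\varphi_M$, returns an index $i$ such that $\varphi_i$ is unsatisfiable or some other $\varphi_j$ is satisfiable. Then P = NP.*

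*Proof:* Given a formula, maintain a list of fewer than $M$ of its restrictions, such that some member is satisfiable exactly when the formula is. Split each member on the next variable. While the list has at least $M$ members, apply the algorithm to $M$ of them and delete the one returned. Both operations preserve the existence of a satisfiable member. When all variables are assigned, evaluate the remaining members. ■

**Theorem 2.** *Assume (SC) or (SSE). Fix $r\ge1$, a rational $\rho>1$, and $1\le\alpha<\tau_r(\rho)$. Unless P = NP, problem (3) has no $\alpha$-approximation for $(\rho,r)$-sets.*

*Proof:* Put $M=\lceil r/\varepsilon^2\rceil$ and $\eta=\varepsilon/M$. Given $\varphi_1,\dots,\varphi_M$, let $J_1,\dots,J_M$ be the graphs of Lemma 1. Form $J_i^+$ from $J_i$ by adding an *optional* edge of weight $\mu_i(x)\mu_i(y)/\varepsilon$ between every two distinct vertices $x,y$. These edges have total weight at most $1/(2\varepsilon)$, and they ensure $\operatorname{var}(S)\le\varepsilon\,\partial S$ in $J_i^+$.

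Let $J$ be the product of $J_1^+,\dots,J_M^+$. It has polynomial size because $M$ is constant. In $N(J)$, let *class $i$* consist of the cross links that come from optional edges in coordinate $i$. Each class has total capacity at most $r/\varepsilon$. Give these links cost 1, give all other links cost 0, and set $bgt=r/\varepsilon$.

Let $\mathbf k$ be the output of an $\alpha$-approximation. Choose a class $i$ on which it spends at most $bgt/M\le\varepsilon$. We claim that $i$ meets the requirement of Lemma 3.

Suppose instead that $\varphi_i$ is satisfiable and all the other formulas are not. We can afford to reserve class $i$ and all free links to capacity. This is the full reservation in $N(J')$, where $J'$ is the product of $J_i^+$ and the graphs $J_j$ with $j\ne i$. By (5), every set in $J'$ satisfies

$$
\operatorname{var}(S)\le M\eta+\varepsilon\,\partial S=\varepsilon(1+\partial S).
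$$

Lemma 2(b) gives $\mathrm{OPT}\ge1-\delta$.

On the other hand, the partition of $J_i$ from Lemma 1 induces a partition of $J$ that is crossed only by edges in coordinate $i$. The subgraph $\mathbf k$ reserves at most $2r\eta+\varepsilon$ on the corresponding links. Lemma 2(a) gives

$$
R(\mathbf k)\le F(p)+4r\varepsilon\le1/\tau+\delta.
$$

By (7), this contradicts the approximation guarantee. Lemma 3 now gives P = NP. ■

For $r=1$, both theorems also hold when the coupling constraint is an equality through the center of the box, which is the shape of the sets simulated in [1, Section V]. Choose $p>1/2$, as we may since $x^*>1/2$. Add a link of capacity zero with probability $w_0\in[1/\rho,1]$, and replace (6) by

$$
\sum_v\mu(v)w_{v,1}+(2p-1)w_0=p(1+1/\rho).
$$

This equality holds at the center and implies (6). Conversely, any scenario satisfying (6) can be lowered within the box until the equality holds with $w_0=1$. Thus $R$ is unchanged.

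### D. Unrestricted Polyhedra

When the number of constraints may grow, (SC) and (SSE) are unnecessary. We use the following theorem of Guruswami and Lee [14]. For fixed integers $Q,\kappa\ge2$ and fixed $\xi>0$, it is NP-hard to distinguish two cases for a $Q\kappa$-uniform hypergraph with vertex probability measure $\mu$:

- (Satisfiable case.) There is a $\kappa$-coloring in which every color appears at least $Q-1$ times in every hyperedge.
- (Unsatisfiable case.) Every vertex set of measure at least $\xi$ contains a hyperedge.

Parallel paths tied together by a polyhedron were used for demand uncertainty in [4]. Here the symmetry among the colors prevents the designer from reinforcing only the links that will be degraded.

**Theorem 3.** *Fix a rational $\rho>1$, and consider $(\rho,r)$-sets with $r$ part of the input. Unless P = NP, problem (2) has no $(\gamma,\alpha)$-approximation for constants with $\gamma\alpha<\rho$, and problem (3) has no $\alpha$-approximation for a constant $\alpha<\rho$. This holds for uncapacitated networks consisting of internally disjoint $s$–$t$ paths, with all link costs equal.*

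*Proof:* Take $Q=\kappa$ large and $\xi=\kappa^{-2}$. For each vertex $v$, create an $s$–$t$ path with links $(v,1),\dots,(v,\kappa)$, each of cost $1/\kappa$. Write $w_{v,j}=1-(1-1/\rho)y_{v,j}$ with $0\le y_{v,j}\le1$, and impose

$$
\sum_{v\in e}y_{v,j}\le2\kappa-1\quad\text{for every hyperedge }e\text{ and color }j.\tag{9}
$$

In the satisfiable case, each color appears at most $\kappa^2-(\kappa-1)^2=2\kappa-1$ times in a hyperedge. The indicator vector of the coloring therefore satisfies (9), and so does that of each cyclic shift of the colors. These $\kappa$ scenarios lower $\kappa$ disjoint cuts to probability $1/\rho$. Averaging over them gives $R(\mathbf k)\le\mathbf c^T\mathbf k/\rho$ for every $\mathbf k$.

In the unsatisfiable case, take $k_{v,j}=\mu(v)$, which costs 1. By (9), the set $\{v:y_{v,j}\ge2/\kappa\}$ contains no hyperedge, so its measure is less than $\kappa^{-2}$. Hence

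$$
\sum_v\mu(v)\max_jy_{v,j}\le3/\kappa
$$

in every scenario, and $R(\mathbf k)\ge1-3/\kappa$.

For (2), set $D=1$. A $(\gamma,\alpha)$-approximation pays at least $\rho/\alpha$ in the first case and at most $\gamma/(1-3/\kappa)$ in the second. For large $\kappa$, it separates the two cases.

For (3), choose $\kappa$ and $M\ge2$ with $\alpha(1/\rho+1/M)<1-3/\kappa$. Given $\varphi_1,\dots,\varphi_M$, form a 3-CNF formula $\varphi_i'$ that is satisfiable exactly when some $\varphi_j$ with $j\ne i$ is. Put the networks for $\varphi_1',\dots,\varphi_M'$ in parallel, take the product of their uncertainty sets, and set $bgt=1$. The rates of the $M$ networks add. In each network the rate is at most the cost, because a path carries at most the average reservation on its links.

Choose a network $i$ on which an $\alpha$-approximation spends at most $1/M$. If $\varphi_i$ were the only satisfiable formula, then $\varphi'_i$ would be the only unsatisfiable one. The optimum would be at least $1-3/\kappa$, while the output would have rate at most $1/\rho+1/M$. This is impossible, so Lemma 3 applies. ■

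## IV. Linear Programming Formulation

We now attain the factor $\tau$. Consider first one sink $t$, and let $\mathbf N$ be the node-arc incidence matrix. We assign prices $\boldsymbol\lambda$ to the coupling constraints, with $\lambda_j\ge0$ for inequality rows and $\lambda_j$ free for equality rows. Write $\mathbf u=\mathbf H^T\boldsymbol\lambda$, and define

$$
\begin{aligned}
L(\mathbf k)=\max_{\boldsymbol\lambda,\boldsymbol\sigma,\mathbf h,d}\quad& d+\boldsymbol\lambda^T\mathbf g+\sum_l\sigma_l\\
s.t.\quad&\mathbf N\mathbf h=d(\mathbf e_s-\mathbf e_t),\quad\mathbf h\ge0\\
&\sigma_l\le-u_lx,\quad\forall l\in\mathcal E,\ x\in\{a_l,b_l\}\\
&\sigma_l+h_l\le(k_l-u_l)x,\quad\forall l\in\mathcal E,\ x\in\{a_l,b_l\}.
\end{aligned}\tag{10}
$$

The constraints remain linear when $\mathbf k$ is also a variable. We first identify $L(\mathbf k)$ as the value achieved by an adversary who must obey the coupling constraints only on average.

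**Lemma 4.** *We have*

$$
L(\mathbf k)=\min\Big\{\sum_ip_i\sum_{l\in C_i}k_lw^i_l:\ \sum_ip_i\mathbf w^i\in W\Big\},\tag{11}
$$

*where $(C_i,\mathbf w^i)$ ranges over pairs of a cut and a vertex of the box $[\mathbf a,\mathbf b]$, and $\mathbf p$ ranges over probability vectors. In particular, $L(\mathbf k)\le R(\mathbf k)$.*

*Proof:* Each point of $W$ is an average of vertices of the box. The minimum in (11) is therefore feasible and at most $R(\mathbf k)$. By linear programming duality, it equals $\max_{\boldsymbol\lambda}\,[\boldsymbol\lambda^T\mathbf g+\Phi(\boldsymbol\lambda)]$, where

$$
\Phi(\boldsymbol\lambda)=\min_i\Big(\sum_{l\in C_i}k_lw^i_l-\mathbf u^T\mathbf w^i\Big).
$$

Any feasible point of (10) satisfies

$$
\Phi(\boldsymbol\lambda)\ge\sum_l\sigma_l+\min_C\sum_{l\in C}h_l\ge\sum_l\sigma_l+d.
$$

Conversely, given $\boldsymbol\lambda$, put $\sigma_l=\min_x(-u_lx)$ and $m_l=\min_x\big((k_l-u_l)x\big)-\sigma_l\ge0$, with $x\in\{a_l,b_l\}$. Then $\Phi(\boldsymbol\lambda)=\sum_l\sigma_l+\min_C\sum_{l\in C}m_l$. A maximum flow for the capacities $m_l$ gives a feasible point of (10) with $\sum_l\sigma_l+d=\Phi(\boldsymbol\lambda)$. ■

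An optimal solution of (11) may use $r+1$ cuts. The main step in the next proof shows that either two of them can be charged as one, or one of them can be charged without loss.

**Lemma 5.** *For every $(\rho,r)$-set and every $\mathbf k\ge0$, we have $R(\mathbf k)\le\tau L(\mathbf k)$.*

*Proof:* Apart from nonnegativity, (11) has $r+1$ constraints. A basic optimal solution therefore has positive weights $p_1,\dots,p_q$ with $q\le r+1$. If $q=1$, then $\mathbf w^1\in W$ and $R(\mathbf k)\le L(\mathbf k)$. Assume $q\ge2$, so that $0<p_i<1$ for all $i$.

*Step 1: feasible scenarios.* Put $\bar{\mathbf w}=\sum_ip_i\mathbf w^i$ and $p(I)=\sum_{i\in I}p_i$. For a link $l$ in at least one of the $q$ cuts, let

$$
I_l=\{i:l\in C_i\},\qquad x_l=p(I_l),\qquad w'_l=\frac1{x_l}\sum_{i\in I_l}p_iw^i_l.
$$

Summing over these links, $L(\mathbf k)=\sum_lx_lk_lw'_l$. Call $l$ *private to $i$* if $I_l=\{i\}$, and *shared* if $|I_l|\ge2$.

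For $\mathbf z\in[0,1]^q$, define a point $\mathbf w(\mathbf z)$ of the box as follows. If $l$ is private to $i$, set

$$
w_l(\mathbf z)=z_iw'_l+(1-z_i)\sum_{j\ne i}\frac{p_j}{1-p_i}w^j_l.
$$

On all other links, set $w_l(\mathbf z)=\bar w_l$. This map is affine and $\mathbf w(\mathbf p)=\bar{\mathbf w}$. Let

$$
Z=\{\mathbf z\in[0,1]^q:\mathbf H\mathbf w(\mathbf z)=\mathbf H\bar{\mathbf w}\},\qquad \zeta_i=\max_{\mathbf z\in Z}z_i\ge p_i.
$$

Every $\mathbf z\in Z$ gives a scenario in $W$.

Since $b_l\le\rho a_l\le\rho w'_l$, we have $xw'_l+(1-x)b_l\le w'_l/f(x)$ for all $x\in[0,1]$. Evaluating the cut $C_i$ in a scenario that attains $\zeta_i$ gives

$$
R(\mathbf k)\le\sum_{l\text{ private to }i}\frac{k_lw'_l}{f(\zeta_i)}+\sum_{l\in C_i\text{ shared}}\frac{k_lw'_l}{f(x_l)}.\tag{12}
$$

*Step 2: combining the cuts.* Suppose that $\pi_1,\dots,\pi_q\ge0$ satisfy

$$
\pi_i\le p_if(\zeta_i)\ \text{ for all }i,\qquad\sum_{i\in I}\pi_i\le\psi(p(I))\ \text{ for all }|I|\ge2.\tag{13}
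$$

Multiply (12) by $\pi_i$ and sum over $i$. The coefficient of $k_lw'_l$ is at most $x_l$, whether $l$ is private or shared. Hence $R(\mathbf k)\sum_i\pi_i\le L(\mathbf k)$. It remains to satisfy (13) with $\sum_i\pi_i\ge1/\tau$.

We use the following consequence of convexity and $\psi(0)=0$. If at most $r$ nonnegative numbers $y_j$ have sum $y\le1$, then

$$
\sum_j\psi(y_j)\ge r\psi(y/r).\tag{14}
$$

For $y=1$, the right side is $F(1/r)\ge1/\tau$.

For $\theta\in[0,1]$, put $\pi_i=(1-\theta)\psi(p_i)+\theta p_if(\zeta_i)$. Then $\psi(p_i)\le\pi_i\le p_if(\zeta_i)$. At $\theta=0$, all of (13) holds because $f$ is increasing. Take the largest $\theta$ for which it holds. If $\theta<1$, the constraint for some $I$ with $|I|\ge2$ is tight, and

$$
\sum_i\pi_i\ge\psi(p(I))+\sum_{i\notin I}\psi(p_i)\ge1/\tau
$$

by (14), since there are at most $r$ terms. If $q\le r$, then (14) applies directly to $p_1,\dots,p_q$.

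*Step 3: the case $\theta=1$ and $q=r+1$.* Now $\pi_i=p_if(\zeta_i)$. The set $Z$ is cut out of the cube by $r$ equations in $r+1$ variables, and it contains the interior point $\mathbf p$. Thus it contains a segment through $\mathbf p$ whose endpoints $\mathbf z^+,\mathbf z^-$ lie on the boundary of the cube.

If an endpoint has its $j$th coordinate equal to 1, then $\pi_j=p_j$. By (14) and (4),

$$
\sum_i\pi_i\ge p_j+r\psi\Big(\frac{1-p_j}r\Big)=F\Big(\frac{1-p_j}r\Big)\ge1/\tau.
$$

Otherwise, $z^-_i=0$ and $z^+_j=0$ for some $i,j$. Write $\mathbf p=\nu\mathbf z^++(1-\nu)\mathbf z^-$ with $0<\nu<1$. Since $\mathbf p$ is positive, $i\ne j$. Moreover, $p_i=\nu z_i^+$ and $p_j=(1-\nu)z_j^-$. Therefore

$$
\pi_i+\pi_j\ge\nu\psi(z_i^+)+(1-\nu)\psi(z_j^-)\ge\psi(p_i+p_j).
$$

Together with the other $r-1$ indices, (14) again gives a total of at least $1/\tau$. ■

**Theorem 4.** *Let $r\ge1$ and $\rho>1$, and let $W$ be a $(\rho,r)$-set. For any number of sinks, each of the following is obtained by solving one linear program of polynomial size:*

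1. *a $\tau_r(\rho)$-approximation for (3);*
2. *a $(1,\alpha)$-approximation for (2), for any rational $\alpha\ge\tau_r(\rho)$;*
3. *a $(\tau_r(\rho),1)$-approximation for (2), if all capacities are infinite.*

*Proof:* Let $\hat L(\mathbf k)$ be the minimum of $L(\mathbf k)$ over the sinks. Lemmas 4 and 5, applied to each sink, give $\hat L\le R\le\tau\hat L$. The condition $\hat L(\mathbf k)\ge z$ is expressed by linear constraints in $\mathbf k$, $z$, and one copy of the variables of (10) per sink.

For the first claim, maximize $z$ subject to the budget and capacities. The output has rate at least $z\ge\mathrm{OPT}/\tau$.

For the other two claims, let $\mathbf k^*$ be optimal for (2). If we minimize cost subject to the capacities and $z=D/\alpha$, then $\mathbf k^*$ is feasible. If there are no capacities and we minimize cost with $z=D$, then $\tau\mathbf k^*$ is feasible. In both cases the output has rate at least $z$. ■

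## V. Evaluation of the Formulation

Lemma 5 is tight without any complexity assumption. Let $J$ be a single vertex, so that $N(J)$ is a line of $r+1$ links, and reserve every link to capacity. By (6), the rate is 1.

In (11), give probability $p$ to each of the first $r$ links, taken as a cut with only that link lowered to $1/\rho$. Give the remaining probability $1-rp$ to the last link, with no link lowered. The average scenario satisfies (6), and the objective is $F(p)$. By (4), the ratio $R/L$ comes arbitrarily close to $\tau$.

For example, take $\rho=4$, $r=1$, and $p=2/3$. The line has capacities 2 and 1, and $L=2/3$, so the ratio equals $\tau_1(4)=3/2$. In this small example the gap could be removed by tightening the box. Under the assumptions of Theorems 1 and 2, no polynomial-time method improves the worst-case constant unless P = NP.

## VI. Conclusions and Future Work

We have strengthened the coNP-hardness of the link formulations in [1] to matching upper and lower bounds on approximation. Table I lists the best factor in rate. It is the same for both objectives, and for unicast and multicast.

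TABLE I
APPROXIMATION THRESHOLDS, ASSUMING P ≠ NP

| Coupling constraints | Threshold | Value at $\rho=4$ | Lower bound also uses |
|---|---|---|---|
| One | $(1+\sqrt\rho)/2$ | $1.5$ | (SC) or (SSE) |
| Fixed $r\ge2$ | $\rho-(\rho-1)/r$ | $4-3/r$ | (SC) or (SSE) |
| Unrestricted | $\rho$ | $4$ | The theorem of [14] |

The hard instances for fixed $r$ have finite capacities and directed cycles. We do not know whether the same thresholds hold for uncapacitated or acyclic networks. It would also be interesting to determine the threshold for ellipsoidal uncertainty sets.
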